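# Stability and Finite-Length Convergence of the Projection Neural Network for Lipschitz Pseudomonotone Variational Inequalities Without Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**—The projection neural network $\dot x=\lambda\{-x+P_\Omega(x-\alpha F(x))\}$ is known to solve a pseudomonotone variational inequality when the Jacobian matrix of $F$ is symmetric. We replace symmetry by the absence of short cycles. Let $F$ be Lipschitz continuous on $R^n$ with constant $L$ and pseudomonotone on a closed convex set $\Omega$, and suppose that a solution exists. We prove that there is an integer $k$, depending only on $n$ and an upper bound for $\alpha L$, such that $k$-cyclic quasimonotonicity of $F$ implies Lyapunov stability and convergence to a solution from every initial point in $R^n$. Moreover, the length of each trajectory is at most a constant times its initial distance to the solution set. The condition covers all pseudomonotone gradients, and also mappings that are neither monotone nor multiples of gradients. For solvable pseudoconvex problems with a locally Lipschitz gradient, every trajectory starting in $\Omega$ has finite length for every $\alpha>0$. A counterexample shows that the cycle condition cannot be omitted, even if $F$ is strongly pseudomonotone and $\alpha L$ is arbitrarily small.

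**Index Terms**—Cyclic quasimonotonicity, finite length, Lyapunov stability, projection neural network, pseudoconvex optimization, pseudomonotone variational inequality.

## I. INTRODUCTION

Variational inequalities (VIs) describe constrained minimizers as well as equilibria of systems that have no objective function [2]. A simple continuous-time method for solving them is the projection neural network [3], whose state equation needs one evaluation of the mapping $F$ and one projection. Its convergence is well understood for gradients of convex functions [4], [5] and for cocoercive mappings [6].

Hu and Wang [1] extended the theory to pseudomonotone mappings. Their main result [1, Th. 2] gives Lyapunov stability and convergence for every value of the parameter $\alpha$, provided that the Jacobian matrix of $F$ is symmetric. Symmetry makes $F$ a gradient, and the potential is part of their Lyapunov function. Without symmetry, Ha, Strodiot, and Vuong [7] proved exponential stability when $F$ is $L$-Lipschitz and strongly pseudomonotone with constant $\gamma$, and $\alpha$ is below a constant multiple of $\gamma/L^2$. A recent stochastic extension requires $\alpha<4\gamma/L^2$ [8]. More general pseudomonotone problems have been treated by changing the dynamics [9].

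A related question is whether trajectories have finite length. Bounded gradient curves of quasiconvex functions do [10], [11], because they are self-contracted; see [12] and [13] for extensions. Proximal-gradient sequences of convex problems with step sizes below $1/L$ are also self-contracted [14]. For forward–backward flows, finite length has been obtained from the Kurdyka–Łojasiewicz inequality under a step-size restriction [15]. All of these applications use an objective function.

In this paper, we weaken the symmetry hypothesis of [1, Th. 2] and strengthen its conclusion. For Lipschitz $F$, it suffices to exclude closed polygons with at most $k$ vertices along which $F(x_i)^T(x_{i+1}-x_i)>0$ at every vertex. The number $k$ depends only on the dimension and on a bound for $\alpha L$. No potential and no strong pseudomonotonicity are needed. The conclusion is a uniform linear bound on the length of all trajectories, including those that start outside the feasible set.

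Section II contains the definitions and sufficient conditions for the cycle property. Section III reviews existing results, gives the counterexample, and proves the main theorem. Section IV treats locally Lipschitz mappings and pseudoconvex optimization. Two examples follow in Section V, and Section VI concludes the paper.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\Omega\subset R^n$ be nonempty, closed, and convex, and let $F:R^n\to R^n$ be locally Lipschitz continuous. We seek $x^*\in\Omega$ such that

$$F(x^*)^T(x-x^*)\ge 0\quad\forall x\in\Omega. \tag{1}$$

The solution set $\Omega^*$ is the set of equilibria of the projection neural network

$$\frac{dx}{dt}=\lambda\{-x+P_\Omega(x-\alpha F(x))\},\qquad \lambda,\alpha>0. \tag{2}$$

Here $P_\Omega$ is the projection in the Euclidean norm $\|\cdot\|$. Both $P_\Omega$ and $I-P_\Omega$ are nonexpansive, and

$$(u-P_\Omega(u))^T(a-P_\Omega(u))\le 0\quad\forall u\in R^n,\ a\in\Omega. \tag{3}$$

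By variation of constants, a trajectory of (2) stays in the convex hull of $\Omega\cup\{x(0)\}$.

*Definition 1:* $F$ is pseudomonotone on $\Omega$ if the implication

$$F(x)^T(y-x)\ge0\ \Longrightarrow\ F(y)^T(y-x)\ge\gamma\|y-x\|^2 \tag{4}$$

holds for all $x,y\in\Omega$ with $\gamma=0$. It is strongly pseudomonotone if (4) holds with some $\gamma>0$.

*Definition 2:* For $x,y\in\Omega$, write $x\to y$ if $F(y)^T(x-y)>0$. A chain $x_0\to x_1\to\cdots\to x_m$ with $m\ge1$ *joins* $x_0$ to $x_m$ in $m$ steps. It is a *cycle* if $x_m=x_0$. We call $F$ *$k$-cyclically quasimonotone* on $\Omega$ if there is no cycle with at most $k$ steps, and *cyclically quasimonotone* if there is no cycle at all.

Cyclic quasimonotonicity is a known concept [16], and its relation to quasiconvex potentials is studied in [17] and [18]. Pseudomonotonicity excludes cycles with two steps.

*Definition 3:* A point $z\in\Omega$ is a *Minty solution* if $F(x)^T(x-z)\ge0$ for all $x\in\Omega$. Equivalently, no chain starts at $z$.

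Since $F$ is continuous, every Minty solution solves (1). The converse holds when $F$ is pseudomonotone.

*Lemma 1:*

1) If $F=\nabla f$ is pseudomonotone on $\Omega$, then it is cyclically quasimonotone on $\Omega$.

2) Let $F$ be continuously differentiable and satisfy (4) with $\gamma\ge0$. If $\|\nabla F-\nabla F^T\|\le2\gamma/k$ on $\Omega$, then $F$ is $k$-cyclically quasimonotone on $\Omega$.

3) Let $F(x)=\mu(x)A^TG(Ax+b)$, where $\mu$ is a positive function and $A$ is any matrix. If $G$ is pseudomonotone, or $k$-cyclically quasimonotone, on $A\Omega+b$, then $F$ has the same property on $\Omega$.

*Proof:* Traverse a cycle backward. This gives points $x_0,\dots,x_m=x_0$ with $F(x_i)^T\Delta_i>0$, where $\Delta_i=x_{i+1}-x_i$. By (4),
$$F(x_i+t\Delta_i)^T\Delta_i\ge\gamma t\|\Delta_i\|^2,\qquad 0\le t\le1,$$
and the inequality is strict near $t=0$. Hence the circulation of $F$ around the polygon exceeds $\gamma P^2/(2m)$, where $P$ is the perimeter. A gradient has zero circulation, which proves 1).

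The triangles with vertices $x_0,x_i,x_{i+1}$ lie in $\Omega$ and have total area at most $P^2/4$. In case 2), Stokes' theorem therefore bounds the circulation by $\gamma P^2/(2k)$, so $m>k$.

For 3), note that $F(y)^T(x-y)$ and $G(Ay+b)^T(Ax-Ay)$ have the same sign. $\square$

## III. PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITHOUT SHORT CYCLES

### A. Existing Stability Results

For $\Omega^*\ne\emptyset$, the two closest results are the following.

- If $F$ is continuously differentiable and pseudomonotone on $\Omega$, and $\nabla F$ is symmetric, then (2) is Lyapunov stable and converges to a solution for every $\alpha>0$ [1, Th. 2]. The initial point should be taken in $\Omega$; see Example 2.
- If $F$ is Lipschitz continuous and strongly pseudomonotone, then (2) is exponentially stable when $\alpha L$ is below a constant multiple of $\gamma/L$ [7].

One might hope that, for strongly pseudomonotone mappings, a small absolute bound on $\alpha L$ could replace symmetry. The next result shows that it cannot.

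*Theorem 1:* For every $\alpha\in(0,1]$, there are a box $\Omega\subset R^3$ and a mapping $F$, Lipschitz continuous on $R^3$ with constant $2$ and strongly pseudomonotone on $\Omega$, such that some trajectory of (2) in $\Omega$ does not converge to the unique solution of (1).

*Proof:* Since $\lambda$ only scales time, let $\lambda=1$. Put $U=\alpha/100$ and $\tau=U/6$. Choose a smooth $2\pi$-periodic function $s\ge0$ that vanishes on $[0,2\pi-\tau]$ and has integral $U$ over a period. For $w=r(\cos\varphi,\sin\varphi)$, define the $C^2$ functions

$$\sigma(w)=s(\varphi)\max\{2r-1,0\}^3,\qquad \psi(w)=2+w_1-\sigma(w).$$

Let $H=1+\max s$. For small $b\in(0,1]$, let $\Omega=[-3,3]^2\times[0,bH]$. Write its points as $x=(w,bu)$, put $w^\perp=(-w_2,w_1)$, and define

$$F(x)=\big(-w^\perp+b^2(bw-u\nabla\psi(w)),\ \ b(\psi(w)+bu)\big).$$

Outside $\Omega$, set $F(x)=F(P_\Omega(x))$. On $\Omega$, the Jacobian matrix of $F$ with respect to $x$ differs by $O(b)$ from that of $(-w^\perp,0)$. Thus $F$ is $2$-Lipschitz for small $b$. Since $F(0)=(0,0,2b)$, the origin solves (1).

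*Strong pseudomonotonicity.* Let $G(w,u)=(bw-u\nabla\psi(w),\psi(w)+bu)$. For $x,x'\in\Omega$, put $\Delta=(w'-w,u'-u)$ and $d=\det(w,w')$. Then

$$\Phi:=F(x)^T(x'-x)=-d+b^2G(w,u)^T\Delta,\qquad \Phi':=F(x')^T(x'-x)=-d+b^2G(w',u')^T\Delta.$$

With $(w_t,u_t)=(w,u)+t\Delta$, Taylor's formula gives

$$(G(w',u')-G(w,u))^T\Delta=b\|\Delta\|^2+\int_0^1u_t\,(w'-w)^T\nabla^2\sigma(w_t)(w'-w)\,dt.$$

The Hessian of $\sigma$ vanishes for $r\le1/2$, is bounded on the square, and is nonnegative in the radial direction. When $\|w_t\|\ge1/2$, the component of $w'-w$ orthogonal to $w_t$ has norm $|d|/\|w_t\|\le2|d|$. The integral is therefore at least $-K|d|\|\Delta\|$, with $K$ independent of $b$. Enlarge $K$ so that $\|G\|\le K$.

If $\Phi\ge0$, then $|d|\le\Phi+b^2K\|\Delta\|$. For small $b$, it follows that

$$\Phi'\ge(1-b^2K\|\Delta\|)\Phi+(b^3-b^4K^2)\|\Delta\|^2\ge\tfrac12b^3\|x'-x\|^2.$$

So $F$ is strongly pseudomonotone, and $\Omega^*=\{0\}$.

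*Nonconvergence.* Near $\|w\|=1$, the constraints on $w$ are inactive for small $b$, and (2) becomes

$$\dot w=\alpha w^\perp-\alpha b^2(bw-u\nabla\psi),\qquad \dot u=P_{[0,H]}(u-\alpha\psi-\alpha bu)-u. \tag{5}$$

In particular,

$$\frac12\frac{d}{dt}\|w\|^2=\alpha b^2\big(u\,w^T\nabla\psi-b\|w\|^2\big). \tag{6}$$

First consider (5) with $b=0$, $\|w(0)\|=1$, and $u(0)\in[0,H]$. Then $\|w\|=1$, $\dot\varphi=\alpha$, and
$$\psi=2+\cos\varphi-s,\qquad w^T\nabla\psi=\cos\varphi-6s.$$
Call the part $2\pi-\tau\le\varphi\le2\pi$ of each revolution a pulse.

During a pulse, $\dot u\le\alpha s$, so $u$ rises by at most $U$. Between pulses, which lasts more than six time units, $\dot u\le-\min\{u,\alpha\}$. The values $u_j$ at the starts of successive pulses thus satisfy $u_{j+1}\le\max\{U,u_j-5U\}$. After a uniformly bounded time, $u\le2U$ permanently.

From then on, the upper constraint on $u$ is inactive. During a pulse $\dot u\ge\alpha(s-3)$, so the pulse ends with $u\ge U-3\tau=U/2$. Between pulses $\dot u=-u$. Moreover,

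$$\int_0^{2\pi-\tau}e^{-\varphi/\alpha}\cos\varphi\,d\varphi\ge\frac{\alpha(1-e^{-2\pi/\alpha})}{1+\alpha^2}-\tau\ge\frac\alpha3 .$$

Each later revolution therefore contributes at least $\alpha U/6-12U^2>0$ to $\int u\,w^T\nabla\psi\,d\varphi$. Hence there is a time $T_0$ such that $\int_0^{T_0}u\,w^T\nabla\psi\,dt\ge1$ for all the initial data considered.

The solutions of (5) on $[0,T_0]$ depend continuously on $b$, uniformly in these initial data. By (6), for small $b>0$, every trajectory in $\Omega$ with $\|w(t)\|=1$ satisfies $\|w(t+T_0)\|>1$. If such a trajectory converged to $0$, there would be a last time at which $\|w\|=1$, and afterward $\|w\|<1$. This is a contradiction. $\square$

### B. Length Estimates

Without a potential, there are no sublevel sets to confine the trajectory. We shall use half-spaces that contain its future up to a small error. The next two lemmas show that such half-spaces control length. Grouping by a finite net of directions and telescoping is borrowed from the theory of self-contracted curves [10], [11], [13], where induction on the dimension has also been used [12].

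Let $I$ be a nonempty finite interval of integers. For each $i\in I$, let a point $x_i\in R^d$, a number $\rho_i>0$, and an affine function $g_i$ with gradient $\xi_i$ be given, where $\|\xi_i\|\le1$. For $i\le j$ and subintervals $J\subset I$, put

$$\ell(i,j)=\sum_{i\le l<j}\rho_l,\qquad \ell(J)=\sum_{l\in J}\rho_l,\qquad M(J)=\max_{i,j\in J}g_i(x_j).$$

We call these data *$\varepsilon$-admissible* if $g_i(x_i)\ge0$ for all $i$, and

$$\|x_j-x_i\|\le\ell(i,j),\qquad g_i(x_j)\le\varepsilon\,\ell(i,j)\qquad\text{for all } i<j \text{ in } I.$$

*Lemma 2:* For every integer $d\ge0$ and every $\theta>0$, there are $\varepsilon>0$ and $C\ge1$ such that all $\varepsilon$-admissible data in $R^d$ satisfy

$$\sum_{i\in I}g_i(x_i)\le\theta\,\ell(I)+C\,M(I).$$

*Proof:* Write $\ell=\ell(I)$ and $M=M(I)$. If $d=0$, then $g_i(x_i)=g_i(x_{i+1})\le\varepsilon\rho_i$ for every index except the last. So $\varepsilon=\theta$ and $C=1$ work.

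Let $d\ge1$, and let $\varepsilon',C'$ be the constants for $d-1$ and $\theta/4$. Put $\eta=\min\{\varepsilon'/2,\theta/(4C')\}$ and require $\varepsilon\le\eta$.

Call an interval $J$ *flat* if some unit vector $u$ satisfies $|\xi_i^Tu|\le\eta$ for all $i\in J$. On a flat interval, project the points and gradients onto $u^\perp$, keeping the values $g_i(x_i)$. Each value $g_i(x_j)$ changes by at most $\eta\|x_j-x_i\|$, so the new data are $\varepsilon'$-admissible. The induction hypothesis gives
$$\sum_{i\in J}g_i(x_i)\le\frac\theta2\ell(J)+C'M(J).$$

Partition $I$ from the left by repeatedly removing the shortest initial interval that is not flat. Call these intervals *blocks*. The remainder is flat or empty, and so is each block without its last index. Therefore

$$\sum_{i\in I}g_i(x_i)\le\frac\theta2\ell+C'M+(C'+1)\sum_{\text{blocks }J}M(J). \tag{7}$$

Fix an $(\eta/2)$-net of the unit sphere with $N$ points, and let $\beta=\eta/(2N)$. To each block $J$ we attach a point and two affine functions.

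- Choose $i,j\in J$ with $g_i(x_j)=M(J)$, and set $f_J=g_i$ and $y_J=x_j$.
- For each point $u$ of the net, choose $i\in J$ with $|\xi_i^Tu|>\eta$. Let $\bar g_J$ be the average of these $N$ functions $g_i$.

For every vector $w$, one of the $N$ chosen gradients satisfies $|\xi_i^Tw|\ge\eta\|w\|/2$. If $a\ge0$ and $t\le a$, then $t\le2a-|t|$. Consequently, for $a\ge0$,

$$\xi_i^Tw\le a\ \ \forall i\in J\quad\Longrightarrow\quad\nabla\bar g_J^Tw\le2a-\beta\|w\|. \tag{8}$$

Let $0<\omega\le\beta/2$. Sort the blocks into at most $Q=Q(d,\omega)$ classes, so that within a class the vectors $\nabla f_J$ differ by at most $\omega$, and so do the vectors $\nabla\bar g_J$.

Consider one class $J_1<\dots<J_r$, with attached objects $f_s,\bar g_s,y_s$. Put
$$w_s=y_{s+1}-y_s,\qquad W=\sum_{s<r}\|w_s\|,\qquad \ell_*=\sum_{s\le r}\ell(J_s).$$
Let $\ell_s$ be the sum of the $\rho_i$ over the smallest interval containing $J_s\cup J_{s+1}$. Then $\sum_{s<r}\ell_s\le2\ell$.

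For $i\in J_s$, we have $\xi_i^Tw_s=g_i(y_{s+1})-g_i(y_s)\le\varepsilon\ell_s+\ell(J_s)$. Apply (8), replace $\nabla\bar g_s$ by $\nabla\bar g_r$, and sum over $s<r$. Since $\bar g_r(y_1)\le M$ and $\bar g_r(y_r)\ge-\ell(J_r)$, we obtain

$$(\beta-\omega)W\le4\varepsilon\ell+2\sum_{s<r}\ell(J_s)+\bar g_r(y_1)-\bar g_r(y_r)\le4\varepsilon\ell+2\ell_*+M.$$

Thus $\omega W\le4\varepsilon\ell+M+4\omega\ell_*/\beta$.

Similarly, $M(J_s)+\nabla f_s^Tw_s=f_s(y_{s+1})\le\varepsilon\ell_s$. Replace $\nabla f_s$ by $\nabla f_r$, sum over $s<r$, and use $f_r(y_r)=M(J_r)$. This gives

$$\sum_{s\le r}M(J_s)\le2\varepsilon\ell+\omega W+f_r(y_1)\le6\varepsilon\ell+2M+4\omega\ell_*/\beta.$$

Summing over the classes yields
$$\sum_{\text{blocks }J}M(J)\le(6Q\varepsilon+4\omega/\beta)\ell+2QM.$$
Choose first $\omega$ and then $\varepsilon$ so that $(C'+1)(6Q\varepsilon+4\omega/\beta)\le\theta/2$. The lemma follows from (7). $\square$

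*Lemma 3:* For every $n$ and $\delta\in(0,1]$, there are $\varepsilon_0,c\in(0,1]$ with the following property. If data in $R^n$ are $\varepsilon_0$-admissible, $g_i(x_i)=\delta\rho_i$ for all $i$, and $a$ is the first index of $I$, then

$$\max_{i\in I}g_i(x_a)\ge c\,\ell(I).$$

*Proof:* Take $\varepsilon,C$ from Lemma 2 with $d=n$ and $\theta=\delta/2$. Put $c_1=\delta/(2C)$ and $\varepsilon_0=\min\{\varepsilon,c_1/8\}$. Then $M(J)\ge c_1\ell(J)$ for every subinterval $J$.

Let $N$ be the largest number of points in the unit ball with mutual distances at least $c_1/2$. Set
$$c=\frac{c_1}{4}\Big(\frac{c_1}{8}\Big)^N,\qquad r_s=\Big(\frac{c_1}{8}\Big)^s\ell(I),\quad s=0,\dots,N.$$
Suppose that $g_i(x_a)<c\ell(I)$ for all $i$.

Let $J_s$ be the shortest initial interval with $\ell(J_s)\ge r_s$. Every $j\in J_s$ satisfies $\ell(a,j)<r_s$. Choose $i_s,j_s\in J_s$ with $g_{i_s}(x_{j_s})\ge c_1r_s$, and put $w_s=x_{j_s}-x_a$. Then

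$$\|w_s\|\le r_s,\qquad \xi_{i_s}^Tw_s\ge3c_1r_s/4.$$

For $s'>s$, we have $\ell(a,j_s)\ge\|w_s\|\ge3c_1r_s/4>r_{s'}>\ell(a,i_{s'})$. Hence $i_{s'}<j_s$, and

$$\xi_{i_{s'}}^Tw_s=g_{i_{s'}}(x_{j_s})-g_{i_{s'}}(x_a)\le\varepsilon_0r_s+r_{s'}\le c_1r_s/4.$$

The $N+1$ vectors $\xi_{i_s}$ thus have mutual distances at least $c_1/2$, contrary to the choice of $N$. $\square$

We now produce the half-spaces from chains. Convex sets defined by chains of unrestricted length are used in [17] to construct potentials. Here only boundedly many steps are available, so we use Lemma 3 inductively to shorten the chains.

*Lemma 4:* Let $\varepsilon_0,c$ be as in Lemma 3, let $\varepsilon=c\varepsilon_0/4$, and let $m\ge1$ be an integer. Assume that $F$ is $k$-cyclically quasimonotone on $\Omega$ with $k\ge m/\varepsilon$, and that $z$ is a Minty solution. Let $x_0,\dots,x_N\in R^n$. Suppose that, for $0\le j<N$, there are $q_j\in\Omega$ and $\rho_j>0$ such that

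a) $\|x_{j+1}-x_j\|\le\rho_j$ and $\|q_j-x_{j+1}\|\le\varepsilon\rho_j$;

b) every point of $\Omega$ within distance $\delta\rho_j$ of $x_j$ is joined to $q_j$ in at most $m$ steps.

Then $\sum_{j<N}\rho_j\le\|x_0-z\|/c$.

*Proof:* Let $Z_j$ be the set of points of $\Omega$ that are not joined to $q_j$ in at most $m$ steps. It is the intersection of $\Omega$ with the half-spaces $\{p:F(y)^T(p-y)\le0\}$, where $y$ ranges over $q_j$ and the points joined to $q_j$ in at most $m-1$ steps. So $Z_j$ is closed and convex, and it contains $z$. By b), its distance from $x_j$ is at least $\delta\rho_j$.

Let $\xi_j$ be the unit vector in the direction $x_j-P_{Z_j}(x_j)$, and set $g_j(x)=\delta\rho_j+\xi_j^T(x-x_j)$. Then $g_j\le0$ on $Z_j$. Therefore

$$p\in\Omega,\ \ g_j(p)>0\quad\Longrightarrow\quad p\text{ is joined to }q_j\text{ in at most }m\text{ steps}. \tag{9}$$

We prove by induction on $l-j$ that

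$$g_j(x_l)\le\varepsilon_0\,\ell(j,l),\qquad 0\le j<l\le N. \tag{10}$$

Fix $j<l$ and write $\ell=\ell(j,l)$. Starting from $a=j+1$, repeat the following move as long as $\ell(a,l)>\varepsilon_0\ell/2$. If $l=j+1$, no move is made.

By the induction hypothesis, Lemma 3 applies to $\{a,\dots,l-1\}$. It gives an index $i$ in this interval with $g_i(x_a)>2\varepsilon\ell$. Since $\|q_{a-1}-x_a\|\le\varepsilon\ell$, we have $g_i(q_{a-1})>0$. By (9), $q_{a-1}$ is joined to $q_i$ in at most $m$ steps. Also,
$$\ell(a,i+1)\ge\delta\rho_i+\|x_a-x_i\|\ge g_i(x_a)>2\varepsilon\ell.$$
The move ends by replacing $a$ with $i+1$.

Each move reduces $\ell(a,l)$ by more than $2\varepsilon\ell$, so there are at most $1/(2\varepsilon)$ moves. For the final value of $a$, put $q=q_{a-1}$. Either $q=q_j$, or $q_j$ is joined to $q$ in at most $m/(2\varepsilon)$ steps. Furthermore,
$$\|q-x_l\|\le\varepsilon\ell+\varepsilon_0\ell/2\le\varepsilon_0\ell.$$
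If $g_j(q)>0$, then (9) would close a cycle with at most $m+m/(2\varepsilon)\le k$ steps. Hence $g_j(q)\le0$, and (10) follows.

By (10), Lemma 3 applies to $\{0,\dots,N-1\}$. For some $i$,
$$c\sum_{j<N}\rho_j\le g_i(x_0)\le g_i(z)+\|x_0-z\|\le\|x_0-z\|.\qquad\square$$

### C. Stability Without Symmetry of the Jacobian Matrix

Let $F$ be Lipschitz continuous on $R^n$ with constant $L$, and let $\alpha L\le B$. Trajectories then exist for all $t\ge0$. Replacing $F$ by $\alpha F$ and rescaling time changes neither chains nor lengths. In Lemma 5 and the proof of Theorem 2, we therefore take $\alpha=\lambda=1$ and assume that $F$ is $B$-Lipschitz.

Put $\Lambda=B+2$ and $h=1/(16\Lambda)$. Along a trajectory, define

$$y=P_\Omega(x-F(x)),\qquad v=y-x=\dot x,\qquad \nu=x-F(x)-y,\qquad V=\|v\|.$$

By (3),

$$F(x)=-v-\nu,\qquad \nu^T(y-a)\ge0\quad\forall a\in\Omega. \tag{11}$$

The vectors $y$, $v$, and $\nu$ are $\Lambda$-Lipschitz functions of $x$. Hence $\|\dot v\|\le\Lambda V$ almost everywhere, and

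$$V(s)\le e^{\Lambda|s-t|}V(t)\qquad\forall s,t\ge0. \tag{12}$$

A *companion* of the trajectory is a solution of $\dot p=y(t)-p$ that starts in $\Omega$ at some time. It remains in $\Omega$. The difference between $x$ and a companion, or between two companions, is a constant vector times $e^{-t}$.

*Lemma 5:* Let $p$ be a companion with $\|x(t)-p(t)\|\le hV(t)$, where $V(t)>0$. If $t<t'\le t+h$, then

$$F(p(t'))^T(p(t)-p(t'))\ge(t'-t)V(t)^2/8.$$

In particular, $p(t)\to p(t')$.

*Proof:* By (12), $V$ varies by a factor of at most $2$ on $[t,t']$. For $s$ in this interval, it follows that $\|x(s)-p(s)\|\le2hV(s)$ and $\|p(t')-x(s)\|\le4hV(s)$.

Since $\dot p=y-p=v+(x-p)$, (11) gives $-F(x(s))^T\dot p(s)\ge(1-2h)V(s)^2$. Therefore

$$-F(p(t'))^T\dot p(s)\ge\big(1-2h-4Bh(1+2h)\big)V(s)^2\ge V(s)^2/2\ge V(t)^2/8.$$

Integration over $[t,t']$ completes the proof. $\square$

*Theorem 2:* For every $n\ge1$ and $B>0$, there are an integer $k=k(n,B)$ and a constant $C=C(n,B)$ with the following property. Let $F$ be Lipschitz continuous on $R^n$ with constant $L$ and $k$-cyclically quasimonotone on $\Omega$, and let $\alpha L\le B$. Then, for every Minty solution $z$, every $\lambda>0$, and every $x(0)\in R^n$, the trajectory of (2) satisfies

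$$\int_0^\infty\|\dot x(t)\|\,dt\le C\,\|x(0)-z\|. \tag{13}$$

In particular, suppose in addition that $F$ is pseudomonotone on $\Omega$ and $\Omega^*\neq\emptyset$. Then every solution of (1) is Lyapunov stable, and every trajectory converges to a solution and has length at most $C\operatorname{dist}(x(0),\Omega^*)$.

*Proof:* Let $D=\|x(0)-z\|$. Since $z$ is an equilibrium, $V(0)\le\Lambda D$, and we may assume $D>0$. We shall select points of the trajectory that satisfy the hypotheses of Lemma 4.

*Step 1: Constants.* Define $T>0$ by $3\Lambda^2e^{-T/2}=h/16$, and put

$$E=e^{(\Lambda+1)(T+1)},\qquad K=4Ee^{T/4},\qquad \delta_1=\frac{h}{100\Lambda K},\qquad \delta=\frac{\delta_1}{K}.$$

Take $\varepsilon$ and $c$ from Lemma 4 for these $n$ and $\delta$. Choose $S\ge1$ with $e^{-S/4}\le\varepsilon/2$. Then choose $A>\Lambda E$ such that

$$e^{T/4}/A\le\min\{\delta_1,\ he^{-\Lambda S},\ \varepsilon/2\}. \tag{14}$$

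Finally, let $m=\lceil T/h\rceil+1+\lceil S/h\rceil$ and $k=\lceil m/\varepsilon\rceil$. All these constants depend only on $n$ and $B$.

*Step 2: Sampling times.* Define

$$R(t)=\max\Big\{AD,\ \max_{0\le s\le t}e^{s/4}V(s)\Big\},$$

and call $t$ a *record* if $e^{t/4}V(t)=R(t)$. The records form a closed set, and $R$ is constant on every interval whose interior contains no record. By (12) and $A>\Lambda E$, there is no record in $[0,T]$.

Let $\tau_0$ be the first record, and let $\tau_{j+1}$ be the first record in $[\tau_j+T+h,\infty)$. If the required record does not exist, assign the value $\infty$ and stop. Before $\tau_0$, we have $V(t)\le ADe^{-t/4}$, so this part of the trajectory has length at most $4AD$. We may thus assume $\tau_0<\infty$.

For each finite $\tau_j$, put

$$t_j=\tau_j-T,\qquad x_j=x(t_j),\qquad V_j=V(\tau_j)>0,\qquad \rho_j=KV_j.$$

For $t<\tau_{j+1}$, (12) gives $R(t)\le R(\tau_j+T+h)\le Ee^{\tau_j/4}V_j$. Hence

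$$V(t)\le Ee^{-(t-\tau_j)/4}V_j,\qquad 0\le t<\tau_{j+1}. \tag{15}$$

The length of the trajectory on $[t_j,\tau_{j+1})$ is therefore at most $\rho_j$. If $\tau_{j+1}=\infty$, set $t_{j+1}=\infty$ and $x_{j+1}=\lim_{t\to\infty}x(t)$. In either case, $\|x_{j+1}-x_j\|\le\rho_j$.

Let $p$ be the companion with $p(0)=z$. Since $AD\le e^{\tau_j/4}V_j$,

$$\|x(t)-p(t)\|=e^{-t}D\le e^{T/4}V_j/A,\qquad t\ge t_j. \tag{16}$$

Define $q_j=p(\min\{t_{j+1},\tau_j+S\})$. By (14)–(16),
$$\|q_j-x_{j+1}\|\le\varepsilon V_j/2+4Ee^{-S/4}V_j\le\varepsilon\rho_j.$$
This proves condition a) of Lemma 4.

*Step 3: The normal term.* The vector $\nu$ can be arbitrarily large compared with $V$, so we estimate $\Gamma(t)=\nu(t)^T(y(t)-p(t))$ instead. At the equilibrium $z$, the vectors $y$ and $\nu$ equal $z$ and $-F(z)$. As $z$ solves (1),

$$\Gamma(0)\le(\nu(0)+F(z))^T(y(0)-z)\le\Lambda^2D^2.$$

The functions $y$ and $\nu$ are locally Lipschitz in time. By (11), $s\mapsto\nu(t)^Ty(s)$ is maximal at $s=t$, so $\nu^T\dot y=0$ almost everywhere. Consequently,

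$$\dot\Gamma=-\Gamma+\dot\nu^T(y-p)\le-\Gamma+\Lambda V\,(V+\|x-p\|)\quad\text{a.e.}$$

Put $R_j=e^{\tau_j/4}V_j\ge D$. On $[0,\tau_j]$, both $V(t)$ and $\|x(t)-p(t)\|$ are at most $R_je^{-t/4}$. Integrating the differential inequality on this interval gives
$$\Gamma(t)\le(\Lambda^2+4\Lambda)R_j^2e^{-t/2}\le3\Lambda^2R_j^2e^{-t/2}.$$
By the choice of $T$,

$$e^{-T}\Gamma(t_j)\le3\Lambda^2e^{-T/2}V_j^2=hV_j^2/16. \tag{17}$$

*Step 4: Chains.* Let $a\in\Omega$ satisfy $\|a-x_j\|\le\delta\rho_j=\delta_1V_j$, and let $\tilde p$ be the companion with $\tilde p(t_j)=a$. Since $\delta_1\le he^{-\Lambda T}$, (12) gives $\|x-\tilde p\|\le hV$ on $[t_j,\tau_j]$. By Lemma 5, $a$ is joined to $\tilde p(\tau_j)$ in $\lceil T/h\rceil$ steps.

Next we show that $\tilde p(\tau_j)\to p^+$, where $p^+=p(\tau_j+h)$. We have $\tilde p(\tau_j)-p(\tau_j)=e^{-T}(a-p(t_j))$. By (14) and (16), Lemma 5 applies to $p$ at time $\tau_j$. Thus

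$$F(p^+)^T(\tilde p(\tau_j)-p^+)\ge hV_j^2/8+e^{-T}F(p^+)^T(a-p(t_j)). \tag{18}$$

Write $F(p^+)=-\nu(t_j)+r$. By (11), $r=F(p^+)-F(x_j)-v(t_j)$, so

$$\|r\|\le B(K+1)V_j+e^{T/4}V_j\le2\Lambda KV_j.$$

Moreover, $\|a-p(t_j)\|\le2\delta_1V_j$, and (11) gives $-\nu(t_j)^T(a-p(t_j))\ge-\Gamma(t_j)$. By (17), the right side of (18) is at least

$$\Big(\frac h8-\frac h{16}-4\Lambda K\delta_1\Big)V_j^2=\Big(\frac h{16}-\frac h{25}\Big)V_j^2>0.$$

Finally, $t_{j+1}\ge\tau_j+h$, and (12), (14), and (16) give $\|x-p\|\le hV$ on $[\tau_j,\tau_j+S]$. By Lemma 5, $p^+$ equals $q_j$ or is joined to it in at most $\lceil S/h\rceil$ steps. Altogether, $a$ is joined to $q_j$ in at most $m$ steps. This proves condition b).

*Step 5: Conclusion.* Lemma 4, applied to each finite initial part of the sequence, gives

$$\sum_j\rho_j\le\|x(t_0)-z\|/c\le(1+4A)D/c.$$

The intervals $[0,\tau_0)$ and $[t_j,\tau_{j+1})$ cover $[0,\infty)$. Hence (13) holds with $C=4A+(1+4A)/c$.

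By (13), $x(t)$ converges. Its velocity then converges as well and is integrable, so the limit of $x(t)$ is an equilibrium. Also, $\|x(t)-z\|\le(1+C)\|x(0)-z\|$, which gives Lyapunov stability. If $F$ is pseudomonotone, $z$ may be any point of $\Omega^*$. $\square$

*Remark 1:* The speed in (2) is $\lambda$ times the residual of the projection equation. Thus (13) implies, for $t>0$,

$$\min_{0\le s\le t}\|x(s)-P_\Omega(x(s)-\alpha F(x(s)))\|\le\frac{C\|x(0)-z\|}{\lambda t}.$$

*Corollary 1:* Under the assumptions of Theorem 2, let $F$ be strongly pseudomonotone on $\Omega$ with constant $\gamma$, and let $x^*$ solve (1). Put $\chi=1+(1+\alpha L)/(\alpha\gamma)$. Then every trajectory satisfies

$$\|x(t)-x^*\|\le C\|x(0)-x^*\|\,e^{-\lambda t/(C\chi)}.$$

*Proof:* We use a known error bound (see [8, Prop. 2.1]), whose proof is short. Let $y=P_\Omega(x-\alpha F(x))$. By (4) and (3),

$$\alpha\gamma\|y-x^*\|^2\le\alpha F(y)^T(y-x^*)\le(1+\alpha L)\|y-x\|\,\|y-x^*\|.$$

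Hence $\|x-x^*\|\le\chi\|y-x\|$. In particular, $x^*$ is the only equilibrium.

Let $\mathcal L(t)=\int_t^\infty\|\dot x\|\,ds$. Theorem 2, applied from time $t$, gives
$$\|x(t)-x^*\|\le\mathcal L(t)\le C\|x(t)-x^*\|\le-\frac{C\chi}{\lambda}\dot{\mathcal L}(t).$$
Integration yields the estimate. $\square$

*Remark 2:* For Lipschitz $F$ with a symmetric Jacobian matrix, Corollary 1 applies for every $\alpha>0$ by Lemma 1. It does not need the quadratic upper bound on the potential assumed in [1, Th. 3].

## IV. CYCLICALLY QUASIMONOTONE VARIATIONAL INEQUALITIES AND PSEUDOCONVEX OPTIMIZATION

If $F$ has no cycles at all, Theorem 2 is available for every $B$. This allows us to localize the Lipschitz condition.

*Theorem 3:* Let $F$ be locally Lipschitz continuous on $R^n$, and both pseudomonotone and cyclically quasimonotone on $\Omega$. Assume that $\Omega^*\ne\emptyset$. Then, for all $\alpha,\lambda>0$, every solution of (1) is Lyapunov stable, and every bounded trajectory of (2) has finite length and converges to a solution. All trajectories are bounded if $\Omega$ is bounded or if $F$ is globally Lipschitz continuous.

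*Proof:* Let $z\in\Omega^*$, and let $X$ be a closed ball of positive radius centered at $z$. The mapping $F\circ P_X$ is globally Lipschitz continuous. On $\Omega\cap X$, it has no cycles and has $z$ as a Minty solution. So Theorem 2 applies to the network for $(F\circ P_X,\Omega\cap X)$.

This network agrees with (2) at every $x$ such that both $x$ and $P_\Omega(x-\alpha F(x))$ belong to $X$. That is the case in a neighborhood of $z$, which proves stability. It is also the case along any given bounded trajectory when $X$ is large enough. Such a trajectory therefore has finite length, and its limit is an equilibrium of (2).

If $\Omega$ is bounded, so is the convex hull of $\Omega\cup\{x(0)\}$. If $F$ is globally Lipschitz continuous, boundedness follows from Theorem 2. $\square$

A differentiable function $f$ is pseudoconvex on $\Omega$ if $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$ for $x,y\in\Omega$. Its gradient is then pseudomonotone [19], and the solutions of (1) with $F=\nabla f$ are its minimizers on $\Omega$.

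*Corollary 2:* Let $f$ have a locally Lipschitz gradient on $R^n$, be pseudoconvex on $\Omega$, and attain its minimum there. For all $\alpha,\lambda>0$, every trajectory of (2) with $F=\nabla f$ and $x(0)\in\Omega$ has finite length and converges to a minimizer. The same holds for every $x(0)\in R^n$ if $\Omega$ is bounded or $\nabla f$ is globally Lipschitz continuous.

*Proof:* By Lemma 1 and Theorem 3, it suffices to show that trajectories in $\Omega$ are bounded. We use the Lyapunov function of [1],
$$W(x)=\alpha(f(x)-f(x^*))+\tfrac12\|x-x^*\|^2,$$
where $x^*$ is a minimizer. With $v=\dot x/\lambda$, (3) gives $(v+\alpha\nabla f(x))^T(v+x-x^*)\le0$. Hence
$$\dot W\le-\lambda\|v\|^2-\lambda\alpha\nabla f(x)^T(x-x^*)\le0.$$
Since $W(x)\ge\|x-x^*\|^2/2$ on $\Omega$, the trajectory is bounded. $\square$

Theorem 3 and Corollary 2 contain [1, Th. 2] for feasible initial points, and add finite length to its conclusion without any further assumption.

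## V. ILLUSTRATIVE EXAMPLES

The first example shows that Theorem 2 goes beyond gradients and their rescalings.

*Example 1:* Fix any $\alpha>0$, let $k=k(4,3\alpha)$, and put $\theta=1/k$. Define

$$G(u)=(u_1-\theta u_2,\ u_2+\theta u_1,\ u_3)^T,\qquad F(x)=\frac{1}{1+\|x\|^2}\begin{pmatrix}G(x_1,x_2,x_3)\\0\end{pmatrix},\quad x\in R^4.$$

The mapping $G$ satisfies (4) with $\gamma=1$, and $\|\nabla G-\nabla G^T\|=2/k$. By Lemma 1, $F$ is pseudomonotone and $k$-cyclically quasimonotone on $R^4$. Direct differentiation gives $\|\nabla F\|\le3$. Theorem 2 therefore applies on every closed convex set on which (1) is solvable.

On $\Omega=[-3,3]^4$, this mapping is not monotone, because $t/(1+t^2)$ decreases for $t>1$ along the $x_3$-axis. It is not strongly pseudomonotone, because all feasible points of the $x_4$-axis are solutions. No smooth positive multiple of $F$ is a gradient, because $G^T\operatorname{curl}G=2\theta u_3$ does not vanish identically. Neither result quoted in Section III-A applies.

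The second example shows that infeasible initial points need an additional assumption, even in the symmetric case.

*Example 2:* Let $\Omega=R\times\{0\}$, $f(x)=-x_1^3x_2/3$, and $F=\nabla f$. Then $F(x)^T(y-x)=0$ for all $x,y\in\Omega$. So $F$ is pseudomonotone on $\Omega$, and $\Omega^*=\Omega$. With $\alpha=\lambda=1$, the network is
$$\dot x_1=x_1^2x_2,\qquad \dot x_2=-x_2.$$
From $x(0)=(2,1)^T$, we obtain $x_1(t)=1/(e^{-t}-1/2)$, which blows up at $t=\ln2$. Thus the reduction to feasible initial points in the proof of [1, Th. 2] is not valid in general, and global Lipschitz continuity in Theorem 2 cannot simply be replaced by local Lipschitz continuity.

## VI. CONCLUDING REMARKS

For solvable Lipschitz pseudomonotone VIs, we have shown that the projection neural network is stable and globally convergent once cycles of a bounded number of steps are excluded. Its trajectories then obey a length bound whose constant depends only on the dimension and a bound for $\alpha L$. Some hypothesis beyond pseudomonotonicity is necessary, since convergence can fail for strongly pseudomonotone mappings with arbitrarily small $\alpha L$.

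The values of $k$ and $C$ produced by the proof are very large, and we have not tried to optimize them. The cycle condition also does not cover every mapping treated by the small-$\alpha$ results in [6] and [7]. Theorem 1 shows that $k=2$ is insufficient in $R^3$ for every $B>0$. We do not know whether $k=3$ suffices for small $B$, or whether $k$ can be chosen independently of $B$.
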